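# Multi-View Sparse Vector Recovery With Identical Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multi-view compressed sensing, each sensor measures a common sparse vector through an unknown binary mask. We ask how many sensors are needed when they all use the same sensing matrix, so that the masks are the only source of diversity. We consider a $K$-sparse vector of polynomial length with nonzero magnitudes in $[1,2]$, independent blockages with a fixed known probability $p$, and a Gaussian matrix with $M=\lceil K^\alpha\rceil$ rows, where $0<\alpha<1$ and $1/\alpha$ is not an integer. Recovery means that the expected number of misclassified entries is at most $1/2$. We prove that the support requires $\Theta((K/M)^r\log K)$ sensors, where $r$ is the first order above $1/\alpha$ at which the mask distribution has a nonzero cumulant. For $p\ne1/2$, the signs obey the same law with the first such odd order. A one-pass in-network algorithm attains both bounds. For $p=1/2$, the signs require $\exp(\Theta(K/M))$ sensors. These counts hold for every Gaussian noise level between $\exp(-cK/M)$ and $\sqrt{K/M}$. The converse rests on a Fisher information bound showing that the discrete masks themselves act as Gaussian noise at the signal level.**

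***Index Terms*—Sensor network, multi-view sparse vector recovery, shared sensing matrix, higher-order cumulants, minimax lower bounds.**

## I. Introduction

Large sensing networks are often assembled from copies of a single device, whose coded aperture or pilot sequence is fixed at manufacture. The copies differ only in where they stand, and hence in which parts of the scene are hidden from them.

Tian, Zhang and Hanzo [1] described such partial views by the factored joint sparsity model, an addition to the distributed compressed sensing models of [2]. Each sensor measures the product of a global sparse vector and an unknown binary mask. The guarantees in [1] give every sensor its own independent Gaussian matrix. The network therefore has two sources of diversity, namely the matrices and the views.

This raises a question: *can the diversity of the views replace that of the matrices, and at what cost?* Without blockage, identical sensors repeat the same $M$ equations. With blockage they supply different equations, but nobody knows which ones.

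A shared matrix leads to a multiple measurement vector problem, whose classical guarantees require more measurements per sensor than the sparsity $K$ [3]. Covariance methods pass this limit for uncorrelated sources [4]. For Gaussian sources, Fengler *et al.* [5] reach $K\approx M^2$ with about $(K/M)^2$ samples, up to logarithmic factors. Ramesh, Murthy and Tyagi [6], [7] prove a tight $(K/M)^2$ law, with its logarithmic factor, for support recovery with independent matrices.

Higher cumulants have long been used to resolve more sources than sensors [8]. Anderson *et al.* [9] use them to learn polynomially many mixture components from polynomially many samples, and they prove exponential lower bounds in low dimension. To our knowledge, no matching bounds on the number of samples are known for sparse recovery with a shared matrix beyond $K\approx M^2$, nor for recovering the signs through unknown masks when $M\ll K$.

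Under the assumptions of Section II, our contributions are the following.

- We determine the number of identical sensors needed for the support, and for the signs when $p\neq1/2$, up to constant factors. Its exponent forms a staircase, with steps at points where a power of $M$ crosses $K$. A similar staircase, with a different mechanism, occurs in kernel regression [10].
- We show that the signs need exponentially many sensors when $p=1/2$, and that exponentially many suffice.
- We prove the converses for all estimators, even at exponentially small noise. The tools are a Fisher information bound and a total variation Edgeworth expansion for a Gaussian projection of a Boolean vector.

Section II gives the model and Section III states the sensor counts. Section IV derives the algorithm, Section V presents the upper and lower bounds, and Section VI concludes. The longer proofs are in the Appendix.

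*Some notations:* The $t$-th entry of $\boldsymbol x$ is $\boldsymbol x(t)$, and $\odot$ is the entrywise product. A tensor $\Theta$ of order $j$ has Frobenius norm $\|\Theta\|$ and defines the operator $\partial_\Theta=\sum\Theta_{i_1\dots i_j}\partial_{i_1}\cdots\partial_{i_j}$. Positive constants $c,C$ depend only on fixed parameters and may change between occurrences. All statements are for sufficiently large $K$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $K^{-\omega(1)}$.

## II. System Modeling and Problem Formulation

A connected network of $N$ sensors observes a global vector $\boldsymbol x\in\mathbb R^T$. Sensor $i$ obtains

$$\boldsymbol y_i=\mathbf A(\boldsymbol v_i\odot\boldsymbol x)+\boldsymbol w_i,\qquad \boldsymbol w_i\sim\mathcal N(0,\sigma^2\mathbf I_M).\tag{1}$$

The known matrix $\mathbf A$ has i.i.d. $\mathcal N(0,1/M)$ entries and columns $\boldsymbol a_1,\dots,\boldsymbol a_T$. The vector $\boldsymbol x$ is fixed before $\mathbf A$ is drawn. It belongs to the class $\mathcal X$ of vectors with at most $K$ nonzero entries, each of magnitude in $[1,2]$. We write

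$$\delta=M/K.$$

**Assumption 1.** *Each mask entry equals $0$ with a fixed known probability $p\in(0,1)$, and $1$ with probability $q=1-p$. The mask entries, the noise vectors and $\mathbf A$ are mutually independent.*

**Assumption 2.** *We have $M=\lceil K^\alpha\rceil$ and $K\le T\le K^\beta$, where $\alpha\in(0,1)$ and $\beta\ge1$ are fixed and $1/\alpha$ is not an integer.*

**Assumption 3.** *We have $e^{-c_0K/M}\le\sigma\le\sqrt{K/M}$, where $c_0=c_0(\alpha,p)\in(0,1/10]$ is sufficiently small.*

The mask distribution is the one used in the experiments of [1]. The upper end of Assumption 3 corresponds to a constant signal-to-noise ratio per measurement.

We use the minimax Hamming risks, as in [11]:

$$R_{\rm supp}(N)=\inf_{\hat{\boldsymbol x}}\sup_{\boldsymbol x\in\mathcal X}\mathbb E\,\big|\operatorname{supp}\hat{\boldsymbol x}\,\triangle\,\operatorname{supp}\boldsymbol x\big|,$$

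$$R_{\rm sign}(N)=\inf_{\hat{\boldsymbol x}}\sup_{\boldsymbol x\in\mathcal X}\mathbb E\,\big|\{t:\operatorname{sgn}\hat{\boldsymbol x}(t)\ne\operatorname{sgn}\boldsymbol x(t)\}\big|.$$

Here $\operatorname{sgn}0=0$, and the infima range over all estimators based on $\mathbf A,\boldsymbol y_1,\dots,\boldsymbol y_N$. Let $N_{\rm supp}$ and $N_{\rm sign}$ be the least $N$ for which the respective risk is at most $1/2$.

Thresholding at $1/2$ shows that every estimator has worst-case mean square error at least $R_{\rm sign}(N)/4$. Our converses therefore also apply to the squared error used in [1].

## III. Conditions for Recovery With a Shared Matrix

Define the cumulants of a mask entry by $\log(p+qe^z)=\sum_{j\ge1}\kappa_jz^j/j!$, and set

$$r_{\rm supp}=\min\{j>1/\alpha:\kappa_j\ne0\},\qquad r_{\rm sign}=\min\{j>1/\alpha:\ j\text{ odd},\ \kappa_j\ne0\}.$$

**Theorem 1.** *Under Assumptions 1–3, the following hold, with constants depending only on $\alpha,\beta,p$.*

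a) (Support) $N_{\rm supp}=\Theta\big((K/M)^{r_{\rm supp}}\log K\big)$.

b) (Signs, $p\ne1/2$) $N_{\rm sign}=\Theta\big((K/M)^{r_{\rm sign}}\log K\big)$.

c) (Signs, $p=1/2$) $N_{\rm sign}=\exp\big(\Theta(K/M)\big)$.

*Proof.* See the end of Section V. □

**Proposition 1.** *The order $r_{\rm supp}$ is always finite, and $r_{\rm sign}$ is finite for $p\ne1/2$. If $p\ne1/2$ is rational, no $\kappa_j$ vanishes. If $p=1/2$, then $\kappa_j=0$ exactly for odd $j\ge3$.*

*Proof.* The even and odd parts of $\log(p+qe^z)$ grow at most linearly on $\mathbb R$, so neither is a polynomial of degree above one. Since $\kappa_2=pq$ and $\kappa_3=pq(p-q)$, the finiteness claims follow.

With $u=q/p$, we have $\kappa_j=(u\,d/du)^j\log(1+u)$. For $j\ge2$ this equals $uE_j(u)/(1+u)^j$, where

$$E_2=1,\qquad E_{j+1}=(1-(j-1)u)E_j+u(1+u)E_j'.$$

By induction, $E_j$ has integer coefficients, degree $j-2$, constant term $1$ and leading coefficient $\pm1$. Its only possible positive rational root is $u=1$. For $p=1/2$ the generating function is $z/2+\log\cosh(z/2)$, whose coefficients of positive even order are all nonzero. □

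TABLE I. Exponent of $K/M$ in the number of sensors, for rational $p$

| Range of $\alpha$ | Support, $p\ne\frac12$ | Signs, $p\ne\frac12$ | Support, $p=\frac12$ |
|---|---|---|---|
| $(1/2,1)$ | 2 | 3 | 2 |
| $(1/3,1/2)$ | 3 | 3 | 4 |
| $(1/4,1/3)$ | 4 | 5 | 4 |
| $(1/5,1/4)$ | 5 | 5 | 6 |

For comparison, suppose that the sensors have independent matrices $\mathbf A_i$. The $t$-th entry of $q^{-1}\mathbf A_i^\top\boldsymbol y_i$ then has mean $\boldsymbol x(t)$ and sub-exponential norm $O(\delta^{-1/2})$. By Bernstein's inequality, averaging over $O((K/M)\log K)$ sensors recovers all signs, for every fixed $p$. Sharing the matrix thus raises the exponent from at most one to the values in Table I.

## IV. Algorithm Derivation

### A. Cross-Cumulants of Partial Correlations

The estimator follows the classical use of cumulants for source separation [8], [9]. Fix $r>1/\alpha$ with $\kappa_r\ne0$, and choose $r$ disjoint groups of $\lfloor M/r\rfloor$ rows. A superscript $[k]$ denotes restriction to group $k$. Set

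$$\eta_{it}^{[k]}=\frac{\langle\boldsymbol a_t^{[k]},\boldsymbol y_i^{[k]}\rangle}{\|\boldsymbol a_t^{[k]}\|^2},\qquad \gamma_{ts}^{[k]}=\frac{\langle\boldsymbol a_t^{[k]},\boldsymbol a_s^{[k]}\rangle}{\|\boldsymbol a_t^{[k]}\|^2},\qquad G_{ts}=\prod_{k=1}^r\gamma_{ts}^{[k]}.$$

Joint cumulants are multilinear and additive over independent summands. The noise contributes nothing to a cross-cumulant, because the row groups are disjoint. Given $\mathbf A$, we therefore have

$$\theta_t:=\kappa_r^{-1}\operatorname{cum}\big(\eta_{it}^{[1]},\dots,\eta_{it}^{[r]}\big)=\boldsymbol x(t)^r+\sum_{s\ne t}G_{ts}\boldsymbol x(s)^r.\tag{2}$$

The last sum has size $O(\sqrt{K/M^r})$, which tends to zero because $r>1/\alpha$.

### B. In-Network Implementation

**Algorithm 1: Cumulant aggregation**

1. Each node $i$ computes $\prod_{k\in U}\eta_{it}^{[k]}$ for every $t$ and every nonempty $U\subseteq\{1,\dots,r\}$.
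2. The nodes sum these numbers along a spanning tree, giving their network averages $\hat m_{t,U}$.
3. With $\pi$ ranging over the partitions of $\{1,\dots,r\}$, the root forms
$$\hat\theta_t=\kappa_r^{-1}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{U\in\pi}\hat m_{t,U}.$$
4. It broadcasts $\hat{\boldsymbol x}(t)=\operatorname{sgn}(\hat\theta_t)|\hat\theta_t|^{1/r}$ if $|\hat\theta_t|>1/2$, and $\hat{\boldsymbol x}(t)=0$ otherwise.

Step 1 takes $O(MT)$ operations per node, and each tree edge carries $O(T)$ numbers. No mask is estimated. The output approximates $\boldsymbol x$ for odd $r$, and its entrywise magnitude for even $r$.

## V. Recovery Performance Analysis

Assumptions 1–3 are in force in Theorems 2–4.

**Theorem 2.** (Recovery Guarantee) *Fix $\varepsilon>0$ and $r>1/\alpha$ with $\kappa_r\ne0$. For every $\boldsymbol x\in\mathcal X$, every $t$ and every $N\le K^r$,*

$$\Pr\big(|\hat\theta_t-\boldsymbol x(t)^r|>\varepsilon\big)\le Ce^{-cN\delta^r}+K^{-\omega(1)}.$$

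*Proof.* See Appendix A. □

In particular, for $p\ne1/2$, the count in Theorem 1 b) suffices to estimate every entry of $\boldsymbol x$ to any fixed accuracy.

The converse must exclude all other uses of the data. This is delicate at small noise, where the law of $\boldsymbol y_i$ is a mixture of very narrow peaks. The next lemma shows that it is nevertheless as smooth, in the sense of Fisher information, as a Gaussian of variance $K/M$.

**Lemma 1.** *There is $c_p\in(0,1/10]$, depending only on $p$, with the following property. Let $cK\le n\le K$, and let $\mathbf B\in\mathbb R^{M\times n}$ have i.i.d. $\mathcal N(0,1/M)$ entries. Independently, let $\boldsymbol\xi$ be a mask of length $n$ and let $\boldsymbol w\sim\mathcal N(0,\sigma_0^2\mathbf I)$, where $\sigma_0\ge e^{-c_pn/M}$. The density $F$ of $\mathbf B\boldsymbol\xi+\boldsymbol w$ given $\mathbf B$ satisfies*

$$\mathbb E_{\mathbf B}\int\frac{\nabla F\,\nabla F^\top}{F}\preceq C\delta\,\mathbf I.$$

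*Proof.* See Appendix B. □

Let $P_{\boldsymbol x}$ be the density of $\boldsymbol y_i$ given $\mathbf A$, and define

$$\Theta_j(\boldsymbol x)=\kappa_j\sum_t\boldsymbol x(t)^j\boldsymbol a_t^{\otimes j}.$$

Let $\phi_{\boldsymbol x}$ be the Gaussian density with mean $\Theta_1(\boldsymbol x)$ and covariance $\Theta_2(\boldsymbol x)+\sigma^2\mathbf I$. For a tuple $\boldsymbol\Theta=(\Theta_3,\dots,\Theta_{\ell-1})$, let $\mathcal E[\boldsymbol\Theta]$ be the part of order below $\ell$ of the formal operator

$$\exp\Big(\sum_{3\le j<\ell}\frac{(-1)^j}{j!}\partial_{\Theta_j}\Big).$$

**Lemma 2.** *Suppose that $\alpha<1/2$. Fix $D>0$ and a sufficiently large integer $\ell$, and let $\sigma\ge e^{-c_pK/(10\ell M)}$. For each $\boldsymbol x\in\{0,\pm1\}^T$ with between $K/2$ and $K$ nonzero entries, with probability at least $1-K^{-D}$,*

$$\big\|P_{\boldsymbol x}-\mathcal E[\boldsymbol\Theta(\boldsymbol x)]\phi_{\boldsymbol x}\big\|_1\le K^{-D}.$$

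*Proof.* See Appendix D. □

Thus, for $\alpha<1/2$, polynomially many sensors reveal essentially only finitely many cumulant tensors. Those of order below $1/\alpha$ have too few entries to describe $\boldsymbol x$, and those of even order do not depend on its signs.

**Theorem 3.** (Converse) *Let $(R,r)$ be $(R_{\rm supp},r_{\rm supp})$ or, if $p\ne1/2$, $(R_{\rm sign},r_{\rm sign})$. For $N\le c\,\delta^{-r}\log K$,*

$$R(N)\ge cK\exp(-CN\delta^r).$$

*The support bound holds even for vectors with entries in $\{0,1\}$. The sign bound holds even for a known support with entries $\pm1$.*

*Proof.* See Appendix E. □

Some noise is necessary for these restricted statements. At $\sigma=0$, one sensor almost surely determines its own masked vector within any finite family.

**Theorem 4.** (Half Blockage) *Let $p=1/2$. Then $R_{\rm sign}(N)\ge K/16$ for $N\le e^{K/(10M)}$, whereas $R_{\rm sign}(\lceil e^{5K/M}\rceil)\to0$.*

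*Proof.* See Appendix F. The upper bound uses exhaustive search. □

*Proof of Theorem 1.* Apply Theorem 2 with $\varepsilon=1/3$ and sum over $T\le K^\beta$ entries. The risk tends to zero at $N=\lceil C\delta^{-r}\log K\rceil$, for $C$ large. By Theorem 3, it tends to infinity whenever $N\le c\delta^{-r}\log K$, for $c$ small. This proves a) and b). Part c) follows from Theorem 4. □

## VI. Conclusion

Under independent blockage, the diversity of the views can replace that of the sensing matrices, and Theorem 1 gives the price. The number of sensors is set by the first informative cumulant order $r$ with $M^r\gg K$, and its order is the same throughout the noise range considered. At blockage probability one half, no such cumulant carries the signs, and their cost becomes exponential.

We have not determined the leading constants or the behavior at the boundaries $M^j\asymp K$. Spatially correlated masks and unknown blockage probabilities also remain to be studied.

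## Appendix

We use two standard facts.

**(F1)** Gaussian hypercontractivity [17]: a polynomial $f$ of degree at most $m$ in Gaussian variables satisfies $\|f\|_{L^u}\le(u-1)^{m/2}\|f\|_{L^2}$ for $u\ge2$. By Minkowski's inequality, this also holds for tensor-valued $f$. Hence $\|f\|\le K^\varepsilon\|f\|_{L^2}$ w.o.p., for fixed $m$ and $\varepsilon>0$.

**(F2)** For $n\ge M$, the least singular value of an $n\times M$ standard Gaussian matrix is at least $\sqrt n-\sqrt M-s$ with probability at least $1-2e^{-s^2/2}$ [18]. Hence any fixed set of at least $K/8$ columns satisfies $\sum\boldsymbol a_t\boldsymbol a_t^\top\succeq c\delta^{-1}\mathbf I$ w.o.p.

### A. Proof of Theorem 2

We have $\|\boldsymbol a_t^{[k]}\|^2\ge1/(2r)$ for all $k$ w.o.p. Given such an $\boldsymbol a_t$, the variables $\gamma_{ts}^{[k]}$ with $s\ne t$ are independent centered Gaussians of variance at most $2r/M$. The last sum in (2) is therefore a centered Gaussian polynomial of variance at most $CK/M^r\le K^{-c}$. By (F1) and chi-square concentration, w.o.p.,

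$$|\theta_t-\boldsymbol x(t)^r|\le\varepsilon/2,\qquad \sum_s\boldsymbol x(s)^2\big(\gamma_{ts}^{[k]}\big)^2\le C/\delta\quad\text{for all }k.$$

Fix such an $\mathbf A$. By Hoeffding's lemma and $\sigma^2\le1/\delta$, the variables

$$\tilde\eta_i^{[k]}=\sqrt\delta\,\big(\eta_{it}^{[k]}-\mathbb E[\eta_{it}^{[k]}\mid\mathbf A]\big)$$

have bounded sub-Gaussian norms. A joint cumulant of order $r\ge2$, whether true or empirical, is invariant under shifts and is a fixed polynomial in the mixed moments. Thus $|\hat\theta_t-\theta_t|\le\varepsilon/2$ provided that the average of $\prod_{k\in U}\tilde\eta_i^{[k]}$ is within $c\delta^{r/2}$ of its mean for every $U$.

Truncate each product at magnitude $\log^rK$. This changes its mean by $K^{-\omega(1)}$, and w.o.p. it changes none of the $N\le K^r$ samples. The truncated products have bounded variance. By Bernstein's inequality, each deviation has probability at most

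$$2\exp\Big(-\frac{cN\delta^r}{1+\delta^{r/2}\log^rK}\Big).$$

The denominator tends to one, and a union bound over $U$ finishes the proof. □

### B. Proof of Lemma 1

We test one row against the posterior given the other rows, as in [13], and use the two-copy calculation for random projections [12].

Adding independent noise decreases Fisher information, so assume that $\sigma_0=e^{-c_pn/M}$. By rotational invariance, the expected Fisher matrix is a multiple of $\mathbf I$. It suffices to bound its last diagonal entry.

*Step 1: The posterior is spread out.* Choose $\Delta_0>0$ and $c_p\le1/10$ so that every Hamming ball of radius $\Delta_0n$ has mask probability at most $e^{-4c_pn}$. This is possible because each mask has probability at most $\max(p,q)^n$.

Let $W$ consist of the first $M-1$ entries of $\mathbf B\boldsymbol\xi+\boldsymbol w$. Let $F_0$ be its density given $\mathbf B$, and let $\nu$ be the posterior of $\boldsymbol\xi$ given $W$ and the first $M-1$ rows. Given $\boldsymbol\xi$ alone, each entry of $W$ is a centered Gaussian of variance at most $2n$. Splitting according to whether $W\in[-n,n]^{M-1}$ gives

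$$\Pr\big(F_0(W)<e^{-2c_pn}\big)\le(2n)^Me^{-2c_pn}+2Me^{-n/4}\le e^{-c_pn}.$$

The noise density is at most $\sigma_0^{-M}=e^{c_pn}$. Outside the above event, Bayes' formula therefore bounds the $\nu$-mass of every ball of radius $\Delta_0n$ by $e^{-c_pn}$. For independent draws $\boldsymbol\xi,\boldsymbol\xi'$ from $\nu$, the quantity $\Delta=\|\boldsymbol\xi-\boldsymbol\xi'\|^2/n$ thus satisfies

$$\Pr(\Delta\le\Delta_0)\le2e^{-c_pn}.\tag{3}$$

*Step 2: A one-dimensional inequality.* Let $f$ be the conditional density, given $W$ and $\mathbf B$, of $\sqrt{M/n}$ times the last entry. The diagonal entry to be bounded equals $(M/n)\,\mathbb E\int f'^2/f$. We use a weighted form of the square-root estimate in [14].

Put $\psi(z)=1+z^2$ and $X=\int\psi f'^4/f^2$. Since $f$ is a finite Gaussian mixture, $X$ is finite and integration by parts has no boundary terms. By Cauchy–Schwarz and $|\psi'|\le2\sqrt\psi$,

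$$X=3\int\frac{\psi f'^2f''}{f}+\int\frac{\psi'f'^3}{f}\le\sqrt X\,\big(3\|\sqrt\psi f''\|_2+2\|f'\|_2\big).$$

Also $\int f'^2/f\le\sqrt{\pi X}$, because $\int1/\psi=\pi$. Plancherel's identity now gives

$$\Big(\int\frac{f'^2}{f}\Big)^2\le C\int(1+\omega^4)\big(|\hat f(\omega)|^2+|(\hat f)'(\omega)|^2\big)\,d\omega.\tag{4}$$

*Step 3: Averaging over the last row.* With $\varsigma=\sigma_0\sqrt{M/n}\le1$,

$$\hat f(\omega)=e^{-\varsigma^2\omega^2/2}\sum_{\boldsymbol\xi}\nu(\boldsymbol\xi)e^{i\omega Z_{\boldsymbol\xi}}.$$

Here $Z_{\boldsymbol\xi}$ is the rescaled inner product of $\boldsymbol\xi$ with the last row. These variables are jointly Gaussian and independent of $\nu$. They have variances at most one, and $\operatorname{Var}(Z_{\boldsymbol\xi}-Z_{\boldsymbol\xi'})=\Delta$.

Expand the squares in (4) over pairs $\boldsymbol\xi,\boldsymbol\xi'$, and write $Z=Z_{\boldsymbol\xi}$ and $Z'=Z_{\boldsymbol\xi'}$. Differentiating the Gaussian characteristic function shows that, for $V\in\{1,Z,Z',ZZ'\}$,

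$$\big|\mathbb E\,Ve^{i\omega(Z-Z')}\big|\le C(1+\omega^2)e^{-\omega^2\Delta/2}.$$

By (3), the expectation of the right side of (4) is consequently at most

$$C\,\mathbb E\int(1+\omega^8)e^{-\omega^2(\varsigma^2+\Delta/2)}d\omega\le C\big(\Delta_0^{-9/2}+\varsigma^{-9}e^{-c_pn}\big).$$

Since $\varsigma^{-9}=(n/M)^{9/2}e^{9c_pn/M}=e^{o(n)}$, this is bounded. Hence $\mathbb E\int f'^2/f\le C$. □

### C. Higher Derivatives and Moment Matching

We place one derivative on each of several convolution factors, a device also used in [15].

**Lemma 3.** *Fix $\ell$. Let $g$ be the density, given $\mathbf A$, of a sum of independent vectors, and let $\Theta$ have order $j\le\ell$. Assume one of the following.*

*(i) The sum contains the noise and the terms $\boldsymbol v(t)\boldsymbol a_t$ for a fixed set of at least $K/8$ indices. The tensor $\Theta$ is independent of these columns, and $\sigma\ge e^{-c_pK/(10\ell M)}$.*

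*(ii) The sum contains a Gaussian vector of covariance at least $c\delta^{-1}\mathbf I$.*

*Then*

$$\|\partial_\Theta g\|_1^2\le\int\frac{(\partial_\Theta g)^2}{g}\le C\delta^j\|\Theta\|^2,$$

*where in case (i) the second inequality holds after averaging over those columns.*

*Proof.* The first inequality is Cauchy–Schwarz. In case (i), form $\ell$ disjoint blocks of at least $K/(9\ell)$ columns, and give each an independent share of the noise, of variance $\sigma^2/\ell$. Lemma 1 applies to each block. In case (ii), split off $\ell$ independent Gaussians of covariance $c(\ell\delta)^{-1}\mathbf I$.

Let $\boldsymbol s_k$ be the gradient of the log density of the $k$-th summand, evaluated at that summand. Let $\mathbf J_k$ be its Fisher matrix. Differentiating the first $j$ factors once each gives

$$\frac{\partial_\Theta g}{g}(\boldsymbol y)=\mathbb E\big[\langle\Theta,\boldsymbol s_1\otimes\dots\otimes\boldsymbol s_j\rangle\mid\mathbf A,\ \text{sum}=\boldsymbol y\big].$$

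By Jensen's inequality, $\int(\partial_\Theta g)^2/g\le\langle\Theta,(\mathbf J_1\otimes\dots\otimes\mathbf J_j)\Theta\rangle$. The matrices $\mathbf J_k$ are independent of each other and of $\Theta$, and $\mathbb E\mathbf J_k\preceq C\delta\mathbf I$. □

We take $c_0=c_p/(10\ell)$ in Assumption 3, for the largest $\ell$ used in case (i) in proving Theorem 3.

We also need a comparison rule. Let $\mu,\mu'$ be the laws of $\zeta\boldsymbol a,\zeta'\boldsymbol a$, where the scalars $\zeta,\zeta'$ have bounded moments up to order $\ell$. Let $\mathcal D=\sum_{j<\ell}\partial_{\Xi_j}$ and $\mathcal D'=\sum_{j<\ell}\partial_{\Xi'_j}$, with $\Xi_j,\Xi_j'$ of order $j$. Suppose that the formal series $\mathcal D\,\mathbb Ee^{-\zeta\partial_{\boldsymbol a}}$ and $\mathcal D'\,\mathbb Ee^{-\zeta'\partial_{\boldsymbol a}}$ agree below order $\ell$. Then

$$\|\mathcal D(\mu*g)-\mathcal D'(\mu'*g)\|_1\le C\sum_{j<\ell}\Big(\|\partial_{\Xi_j}\partial_{\boldsymbol a}^{\ell-j}g\|_1+\|\partial_{\Xi'_j}\partial_{\boldsymbol a}^{\ell-j}g\|_1\Big).\tag{5}$$

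Indeed, expand $(\partial_{\Xi_j}g)(\boldsymbol y-\zeta\boldsymbol a)$ by Taylor's formula with an integral remainder of order $\ell-j$, and do the same for the primed terms. The polynomial parts cancel after taking expectations. Translation invariance of the $L^1$ norm bounds the remainders.

### D. Proof of Lemma 2

We use Lindeberg's replacement method. Absorb the signs into the columns and number the support $1,\dots,n$. Let $\mu_t$ be the law of $\boldsymbol v(t)\boldsymbol a_t$, and let $\bar\mu_t$ be the law of $\zeta\boldsymbol a_t$ with $\zeta\sim\mathcal N(q,pq)$. Let $\mathcal E_t$ be the operator $\mathcal E$ formed from the first $t$ columns only. With $\phi_\sigma$ denoting the noise density, put

$$g_t=\bar\mu_1*\dots*\bar\mu_{t-1}*\mu_{t+1}*\dots*\mu_n*\phi_\sigma.$$

Telescoping gives

$$P_{\boldsymbol x}-\mathcal E_n\phi_{\boldsymbol x}=\sum_{t=1}^n\big[\mathcal E_{t-1}(\mu_t*g_t)-\mathcal E_t(\bar\mu_t*g_t)\big].$$

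By the definition of cumulants, (5) applies to each summand.

For fixed $u$ and $j\ge3$, uniformly in $t$,

$$\Big(\mathbb E\Big\|\sum_{s\le t}\boldsymbol a_s^{\otimes j}\Big\|^u\Big)^{1/u}\le CK^{j/4}.\tag{6}$$

For $j\ge4$ this is the triangle inequality. For $j=3$ the summands are independent and centered, so (F1) gives the stronger bound $C\sqrt K$.

A coefficient of order $j$ in $\mathcal E_t$ is a bounded linear combination of tensor products of these sums, with total order $j$. By Hölder's inequality, every order-$\ell$ tensor on the right of (5) has expected norm at most $CK^{\ell/4}$. It depends only on $\boldsymbol a_1,\dots,\boldsymbol a_t$.

For $t\le n/2$, apply Lemma 3(i) using the columns beyond $n/2$. For $t>n/2$, apply Lemma 3(ii) on the event $\Omega$ of (F2) for the first $\lfloor n/2\rfloor$ columns. We obtain

$$\mathbb E\big[\mathbf 1_\Omega\|P_{\boldsymbol x}-\mathcal E_n\phi_{\boldsymbol x}\|_1\big]\le CK\cdot K^{\ell/4}\delta^{\ell/2}=CK(M^2/K)^{\ell/4}.$$

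Since $\alpha<1/2$, this is at most $K^{-2D-1}$ for large $\ell$. Markov's inequality completes the proof. □

### E. Proof of Theorem 3

Put $\lambda=N\delta^r\le c\log K$, so that $N\le K^r$. Let $b=0$ for the support problem and $b=-1$ for the sign problem. We bound the Bayes risk on the first $K$ entries under a prior independent of $\mathbf A$. A total variation error of $K^{-2}$ changes this risk by at most $1/K$.

**Case 1: $\alpha>1/2$.** Here $r=2$ if $b=0$, and $r=3$ if $b=-1$. Let $n=\lfloor K/2\rfloor$. Draw the first $n$ entries independently and uniformly from $\{1,b\}$, set the next $n$ entries to $1$, and set the rest to $0$. Let $\tilde Y$ collect the centered observations $\boldsymbol y_i-q\mathbf A\boldsymbol x$.

*Step 1: Changing one entry.* Fix $t\le n$ and all other entries. The two possible densities of a centered observation are $P=\mu*g$ and $P'=\mu'*g$. Here $\mu,\mu'$ are the laws of $\zeta\boldsymbol a_t$ and $b\zeta\boldsymbol a_t$, with $\zeta=\boldsymbol v(t)-q$.

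The moments of $\zeta$ and $b\zeta$ agree below order $r$, so

$$\mathbb Ee^{-zb\zeta}/\mathbb Ee^{-z\zeta}=1+\sum_{j\ge r}e_jz^j$$

for some constants $e_j$. Applying (5) with $\ell=2r$ gives

$$P'=P+U+V,\qquad U=\sum_{j=r}^{2r-1}e_j\partial_{\boldsymbol a_t}^jP,\qquad\|V\|_1\le C\|\partial_{\boldsymbol a_t}^{2r}g\|_1.$$

Considering separately $|V|\le|U|$ and $|V|>|U|$, we have pointwise

$$(\sqrt{P'}-\sqrt P)^2\le\min\{(U+V)^2/P,\ |U+V|\}\le4U^2/P+2|V|.$$

Apply Lemma 3(i) with the columns $n+1,\dots,2n$. It shows that the affinity $\rho=\int\sqrt{PP'}$ satisfies $\mathbb E\rho\ge1-C\delta^r$.

The Bayes error between the two $N$-fold products is at least $\rho^{2N}/4$. By Jensen's inequality, its mean is at least $e^{-C\lambda}/4$. The conditional entropy of a binary variable, in bits, is at least twice its Bayes error. With $\tau=e^{-C\lambda}/2$, the chain rule gives

$$H(\boldsymbol x\mid\mathbf A,\tilde Y)\ge\sum_{t\le n}H\big(\boldsymbol x(t)\mid\mathbf A,\tilde Y,(\boldsymbol x(s))_{s\ne t}\big)\ge n\tau.$$

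*Step 2: Restoring the mean.* Let $L$ be $q\mathbf A\boldsymbol x$ with its entries clipped to $[-K,K]$ and rounded to multiples of $K^{-8}$. Then $H(L)\le CM\log K\le n\tau/2$, provided that the constant in $\lambda\le c\log K$ is small. Hence $H(\boldsymbol x\mid\mathbf A,\tilde Y,L)\ge n\tau/2$.

Suppose that an estimator based on $(\mathbf A,\tilde Y,L)$ has average error probability $\bar e$ on the first $n$ entries. Fano's inequality and the binary entropy bound $h_2(\bar e)\le2\sqrt{\bar e}$ give $\bar e\ge\tau^2/16$.

Adding $L$ to the centered observations simulates the true data. Indeed, w.o.p. there is no clipping, and a shift of at most $K^{-8}$ per coordinate changes a density $P$ by at most $K^{-8}\sum_k\|\partial_kP\|_1$ in $L^1$. By Lemma 3(i), the joint laws differ in total variation by at most

$$CNMK^{-8}+K^{-\omega(1)}\le K^{-2}.$$

Therefore $R(N)\ge n\tau^2/16-1/K\ge cKe^{-C\lambda}$.

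**Case 2: $\alpha<1/2$.** We use a covering bound on mutual information in the manner of [16]. Let $d=\lfloor1/\alpha\rfloor\ge2$. For a constant $C_1\ge4$ chosen below, put

$$u=\lceil e^{C_1(1+\lambda)}\rceil,\qquad k=\lfloor K/u\rfloor.$$

Let $\boldsymbol x^0$ be the indicator of $\{1,\dots,K\}$, and form $k$ disjoint groups of $u$ of these indices. Obtain $\boldsymbol x$ from $\boldsymbol x^0$ by changing one uniformly chosen entry in each group to $b$, independently across groups. Let $J$ be the set of changed indices. Use Lemma 2 with $D=r+3$ and $\ell>r$.

*Step 1: Revealing the low orders.* Let $L=(\bar\Theta_1,\dots,\bar\Theta_d)$ consist of $\Theta_1(\boldsymbol x),\dots,\Theta_d(\boldsymbol x)$, with entries clipped to $[-K^2,K^2]$ and rounded to multiples of $K^{-D'}$. Here $D'$ is a large constant, and w.o.p. no clipping occurs. We have

$$H(L)\le CM^d\log K.\tag{7}$$

Let $\phi_L$ be the Gaussian density with mean $\bar\Theta_1$ and covariance $\bar\Theta_2+\sigma^2\mathbf I$. By (F2), this covariance is at least $c\delta^{-1}\mathbf I$ w.o.p. When it is not, replace it by $\delta^{-1}\mathbf I$.

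For $j>d$, define the reference tensors

$$\Theta_j^*=\Theta_j(\boldsymbol x^0)+\kappa_j(b^j-1)\,k\,\mathbb E\boldsymbol a_1^{\otimes j}.$$

They do not depend on $J$, and

$$\Theta_j(\boldsymbol x)-\Theta_j^*=\kappa_j(b^j-1)\sum_{t\in J}\big(\boldsymbol a_t^{\otimes j}-\mathbb E\boldsymbol a_t^{\otimes j}\big).\tag{8}$$

By the definition of $r$, (8) vanishes for $d<j<r$. For $r\le j<\ell$, its expected squared norm is at most $Ck$.

*Step 2: A surrogate experiment.* Define polynomials $h,h^*$ of degree below $\ell$ by

$$(1+h)\phi_L=\mathcal E[\boldsymbol\Theta']\phi_L,\qquad(1+h^*)\phi_L=\mathcal E[\boldsymbol\Theta'']\phi_L.$$

Both tuples use $\bar\Theta_j$ for $3\le j\le d$. For $j>d$, the first uses $\Theta_j(\boldsymbol x)$ and the second uses $\Theta_j^*$.

Multiply each tensor of order $j$ by $\delta^{j/2}$. By (6), (F1) and $\alpha<1/2$, all these normalized tensors have norm at most $K^{-c}$ w.o.p. This includes the mean term in $\Theta_j^*$, which before normalization is zero for odd $j$ and has norm $O(K)$ for even $j\ge4$.

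The normalized coefficients of $\mathcal E-1$ are fixed polynomials in the normalized tensors, with no constant term. On the above event, Lemma 3(ii) therefore gives, in $L^2(\phi_L)$,

$$\|h\|\le CK^{-c},\qquad\|h-h^*\|^2\le C\sum_{d<j<\ell}\delta^j\|\Theta_j(\boldsymbol x)-\Theta_j^*\|^2.\tag{9}$$

Let $\chi$ denote clipping to $[-1/2,1/2]$. Let $Q$ and $Q^*$ be the probability densities proportional to $(1+\chi(h))\phi_L$ and $(1+\chi(h^*))\phi_L$. The density $Q^*$ depends only on $(\mathbf A,L)$.

We check that $Q$ approximates $P_{\boldsymbol x}$. Since $\int h\phi_L=0$, (9) and (F1) give $\|Q-(1+h)\phi_L\|_1\le K^{-\omega(1)}$ w.o.p.

To undo the rounding, interpolate the mean, covariance and tensors linearly. The derivative of $\mathcal E\phi$ along this path is an operator of order at most $\ell+1$ applied to a Gaussian density of covariance at least $c\delta^{-1}\mathbf I$. Its coefficients have norms at most $K^{C-D'}$, with $C$ independent of $D'$. For large $D'$, Lemma 3(ii) thus bounds the $L^1$ effect of rounding by $K^{-D}$.

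Together with Lemma 2, this yields $\mathbb E\|Q-P_{\boldsymbol x}\|_1\le CK^{-D}$. We may therefore replace the data by $Y'\sim Q^{\otimes N}$, at a total variation cost of at most $CNK^{-D}\le K^{-2}$.

*Step 3: The information bound.* Both normalizing constants lie in $[1/2,3/2]$, and they differ by at most $\|\chi(h)-\chi(h^*)\|_{L^2(\phi_L)}$. Also $Q^*\ge\phi_L/3$. Hence

$$\mathrm{KL}(Q\|Q^*)\le\int\frac{(Q-Q^*)^2}{Q^*}\le C\min\{1,\|h-h^*\|^2\}.$$

By (8) and (9), $\mathbb E\,\mathrm{KL}(Q\|Q^*)\le C_2k\delta^r$, where $C_2$ does not depend on $C_1$. Take $C_1=2\max(2,C_2)$.

Since $\alpha d<1$, the bound (7) is at most $k$ when the constant in $\lambda\le c\log K$ is small. In nats,

$$I(\boldsymbol x;Y'\mid\mathbf A)\le H(L)+N\,\mathbb E\,\mathrm{KL}(Q\|Q^*)\le k(1+C_2\lambda).$$

The prior entropy is $k\log u$. By Fano's inequality in each group, the average probability of mislocating the changed entry is at least

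$$1-\frac{2+C_2\lambda}{\log u}\ge\frac12.$$

Classifying all entries of a group correctly would locate its changed entry. Thus $R(N)\ge k/2-1/K\ge cKe^{-C_1\lambda}$. □

### F. Proof of Theorem 4

*Lower bound.* Give the first $K$ entries independent uniform values $\pm1$, and set the rest to zero. The vectors $(\boldsymbol v_i-\frac12\mathbf 1)\odot\boldsymbol x$ are independent of $\boldsymbol x$. Revealing them reduces the data to $\frac12\mathbf A\boldsymbol x+\boldsymbol w_i$, whose average is sufficient. The Gaussian entropy bound gives, in nats,

$$I(\boldsymbol x;\boldsymbol y_1,\dots,\boldsymbol y_N\mid\mathbf A)\le\frac M2\log\Big(1+\frac{NK}{4M\sigma^2}\Big)\le(0.15+o(1))K.$$

At least $K/2$ bits of uncertainty remain. Fano's inequality and $h_2(\bar e)\le2\sqrt{\bar e}$ show that the average error probability is at least $1/16$.

*Upper bound.* Let $N=\lceil e^{5K/M}\rceil$, and use an even $r>2\beta/\alpha$ in Section IV. We have $|\gamma_{ts}^{[k]}|\le M^{-1/2}\log K$ for all $s\ne t$ w.o.p. The matrix $\mathbf G=(G_{ts})$ then has unit diagonal and absolute off-diagonal row sums at most $1/2$. Hence $\|\mathbf G^{-1}\|_{\infty\to\infty}\le2$.

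Let $\bar{\boldsymbol y}$ be the average observation. By Chebyshev's inequality, w.o.p.,

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty+\|2\bar{\boldsymbol y}-\mathbf A\boldsymbol x\|_\infty\le K^CN^{-1/3}.$$

By (2), $\mathbf G^{-1}\hat{\boldsymbol\theta}$ determines the support exactly and the magnitudes to within $K^CN^{-1/3}$. With these magnitudes, choose the signs that minimize $\|\mathbf A\hat{\boldsymbol x}-2\bar{\boldsymbol y}\|_\infty$.

If $\boldsymbol x'\ne\boldsymbol x$ differs from $\boldsymbol x$ only in signs, the entries of $\mathbf A(\boldsymbol x-\boldsymbol x')$ are independent Gaussians of variance at least $4/M$. Therefore

$$\Pr\big(\|\mathbf A(\boldsymbol x-\boldsymbol x')\|_\infty\le4^{-K/M}M^{-1/2}\big)\le4^{-K}.$$

A union bound over at most $2^K$ sign patterns shows that this separation holds for all of them w.o.p. The entries of $\mathbf A$ have magnitude at most one w.o.p., so the estimation errors perturb each residual by at most $K^CN^{-1/3}$. This is negligible compared with the separation, because $5/3>\log4$. All signs are thus correct w.o.p., and the risk is at most $TK^{-\omega(1)}\to0$. □
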